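# A Short Proof that Wide CNNs Have Linearly Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the theorem of Nguyen and Hein that a deep convolutional neural network (CNN), with shared weights and max pooling, can make the features of $N$ training samples linearly independent at a layer with at least $N$ neurons. One inequality replaces their reordering of the samples and their case-by-case analysis of a determinant. Read literally, their statement is false: the Cantor function satisfies its hypotheses and gives a counterexample. We prove the theorem under the exact condition needed at the lower layers, which holds for every activation function to which the original argument applies. One of the original hypotheses turns out to be unnecessary. We then derive the theorems on random weights and on the loss surface.

## 1. Introduction

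Several explanations of why overparameterized networks can be trained rest on one fact: at a sufficiently wide layer, the feature vectors of the training samples can be made linearly independent. Nguyen & Hein (2017) use a result of this kind for fully connected networks. Nguyen & Hein (2018), cited below as NH, extend it to CNNs in their Theorem 3.4. That theorem underlies their results on expressivity and on global minima.

Weight sharing is the obstacle, since neurons with a common filter cannot be tuned separately. NH sort the samples, tie each bias to one sample, and let the filters grow. They then control the Leibniz expansion of a determinant, separately for three types of activation function. Nguyen et al. (2019) follow the same scheme for networks with skip connections.

For fully connected networks, another method varies only the biases. It goes back at least to Tamura & Tateishi (1997) for the sigmoid. The work closest to ours is Nguyen (2019, proof of Theorem 4.2), from which we take the idea of raising the rank one bias at a time. That paper *assumes* that the translates of the activation function are linearly independent, and verifies this for piecewise linear functions and the ELU. Chen et al. (2026) similarly assume that the activation function is not mean-periodic. Independence of translates is a subject of its own, studied in harmonic analysis by Edgar & Rosenblatt (1979) and for neural networks by Ito (1996).

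In this paper we observe that only translates which are *far apart* are needed, because scaling the filters respects weight sharing. For such translates, independence takes a few lines for the whole class of activation functions of NH. The function
$$g(t)=e^{-\varepsilon t}\big(\sigma(t+1)-\sigma(t)\big)$$
vanishes at both infinities for a suitable $\varepsilon\ge0$, so its distant translates cannot cancel. Table 1 compares the arguments. Below the wide layer we keep the construction of NH, in condensed form.

**Table 1.** How the rank of the wide layer is obtained.

| | Network | Rank argument | Treatment of the activation |
|---|---|---|---|
| NH | CNN | Sorting and a limit of determinants | Three asymptotic analyses |
| Nguyen (2019) | Fully connected | One bias at a time | Independence of translates is assumed |
| This paper | CNN | One bias at a time | One inequality |

Two hypotheses in NH need correction. Their proofs use that a continuous non-constant function is injective on some interval, and that a strictly monotone differentiable function has nowhere vanishing derivative. Neither implication holds in general, and we show by counterexamples that the affected theorems fail as printed. In each case we add a condition that the original proof already relies on.

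The proofs are in the appendix, apart from two very short ones. Appendix B contains the entire proof of the main theorem and uses no cited result.

## 2. Deep Convolutional Neural Networks

We use the model and notation of NH. Write $[a]=\{1,\dots,a\}$. The training inputs $x_1,\dots,x_N\in\mathbb R^d$ are the rows of $X$, and the targets are the rows of $Y\in\mathbb R^{N\times m}$. Layer $l\in\{0,\dots,L\}$ has width $n_l$ and computes $f_l(x)\in\mathbb R^{n_l}$, where $f_0(x)=x$ and $n_L=m$. The matrix $F_l\in\mathbb R^{N\times n_l}$ has rows $f_l(x_i)^T$.

Each layer $l<L$ has $P_l$ patches, which are distinct groups of its neurons, of equal size, that together cover the layer. We write $f_l^p(x)$ for the subvector of $f_l(x)$ on patch $p$, and $x^p=f_0^p(x)$.

**Definition 2.1 (Layers).** A *convolutional* layer $l$ has filters $W_l=[w_l^1,\dots,w_l^{T_l}]$ and a bias vector $b_l\in\mathbb R^{n_l}$. It has one neuron for each pair $h=(p,t)\in[P_{l-1}]\times[T_l]$, with value
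$$f_l(x)_h=\sigma_l\big(\langle w_l^t,f_{l-1}^p(x)\rangle+(b_l)_h\big).$$
A *fully connected* layer is the special case $P_{l-1}=1$, and is included whenever we say convolutional. A *max-pooling* layer outputs the largest entry of each patch $f_{l-1}^p(x)$.

Scalar functions act entrywise. In matrix form, a convolutional layer reads
$$F_l=\sigma_l(G_l),\qquad G_l=F_{l-1}U_l+\mathbf 1b_l^T,\qquad U_l=\mathcal M_l(W_l)\in\mathbb R^{n_{l-1}\times n_l}.$$
The map $\mathcal M_l$ is linear and is determined by the patches. It is the identity for a fully connected layer. The output layer has no activation function, so $F_L=G_L$. As in NH, the following is a standing assumption.

**Assumption 2.2 (Convolutional structure).** For each convolutional layer $l$, the range of $\mathcal M_l$ contains a matrix of full rank.

## 3. Wide CNNs Learn Linearly Independent Features

We begin with the conditions on the data and the activation functions.

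**Assumption 3.1 (Training data).** If $i\ne j$, then $x_i^p\ne x_j^q$ for all $p,q\in[P_0]$.

**Assumption 3.2 (Activation function).** The function $\sigma$ is continuous and non-constant, and at least one of the following holds.

- (a) It has finite limits at $-\infty$ and at $+\infty$.
- (b) For some $\rho_1,\dots,\rho_4>0$, we have $|\sigma(t)|\le\rho_1e^{\rho_2t}$ when $t<0$ and $|\sigma(t)|\le\rho_3t+\rho_4$ when $t\ge0$.

The sigmoid satisfies (a), while ReLU and softplus satisfy (b). NH also require one of the two limits in (a) to be zero. We do not, so $\tanh$ is covered as well.

The layers below the wide one must be able to keep the samples distinct.

**Definition 3.3 (Separating function).** We call $\sigma$ *separating* if, for every finite set $Q\subset\mathbb R$, there are $\alpha\ne0$ and $\beta\in\mathbb R$ such that $z\mapsto\sigma(\alpha z+\beta)$ is injective on $Q$.

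A function that is injective on some open interval is separating, since $Q$ can be shrunk and shifted into that interval. This is the property used by NH in the proof of their Lemma D.1. It holds for ReLU, for strictly monotone functions, and for all non-constant continuously differentiable functions.

We can now state the main theorem.

**Theorem 3.4 (Linearly independent features).** *Suppose that the data satisfy Assumption 3.1, and that for some $1\le k\le L-1$:*

1. *layers $1$ and $k$ are convolutional or fully connected, the other layers being of any of the three types;*
2. *$n_k\ge N$;*
3. *$\sigma_k$ satisfies Assumption 3.2, and the activation functions below layer $k$ are separating.*

*Then the parameters of the first $k$ layers can be chosen so that $f_k(x_1),\dots,f_k(x_N)$ are linearly independent and $U_l$ has full rank for every non-pooling layer $l\le k$.*

At the lower layers, the printed statement of NH asks for Assumption 3.2 in place of Definition 3.3. The next result shows that this is not enough, and that our condition cannot be weakened.

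**Proposition 3.5 (Separation is necessary).**

1. *If $\sigma_1$ is not separating, there are data and a network with $k=2$ that satisfy all other conditions of Theorem 3.4, and for which $F_2$ has two equal rows for every choice of parameters.*
2. *The Cantor function, extended by $0$ on the left and $1$ on the right, satisfies Assumption 3.2(a) with one limit equal to zero. It is not separating.*

Thus the separating functions are exactly those that can be allowed at the lower layers if the theorem is to hold for all architectures and data. For $k=1$, or for analytic activation functions, the issue does not arise. In particular, Theorem 3.5 of NH holds as stated.

**Theorem 3.6 (Almost all parameters).** *Suppose that the data satisfy Assumption 3.1, that $n_k\ge N$ for some $1\le k\le L-1$, and that none of the first $k$ layers is max-pooling. If $\sigma_1,\dots,\sigma_k$ are real analytic and satisfy Assumption 3.2, then $\operatorname{rank}F_k=N$ for Lebesgue almost all $(W_l,b_l)_{l=1}^k$.*

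**Corollary 3.7 (Universal finite sample expressivity).** *Suppose that Theorem 3.4 applies with $k=L-1$, and let $f_L(x)=\langle\lambda,f_{L-1}(x)\rangle$. For every $y\in\mathbb R^N$, some choice of parameters gives $f_L(x_i)=y_i$ for all $i$.*

**Proof.** Make $\operatorname{rank}F_{L-1}=N$ and solve $F_{L-1}\lambda=y$. $\square$

## 4. Optimization Landscape of Wide CNNs

We now derive Theorems 4.4 and 4.5 of NH for the loss $\Phi=\frac12\|F_L-Y\|_F^2$.

**Assumption 4.1 (CNN architecture).** There is no max pooling, the output layer is fully connected, and all hidden activation functions satisfy Assumption 3.2. For some $1\le k\le L-1$, we have $n_k\ge N$ and $n_{k+1}\ge\dots\ge n_L$, and the functions $\sigma_{k+1},\dots,\sigma_{L-1}$ are differentiable and strictly monotone.

Let $S_k$ be the set of parameters at which $F_k,U_{k+2},\dots,U_L$ all have full rank. Under the conditions of Theorem 3.6, its complement has measure zero (Appendix D).

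**Theorem 4.2 (Conditions for zero training error).** *Let Assumption 4.1 hold, and suppose that $\sigma'_{k+1},\dots,\sigma'_{L-1}$ have no zeros. At every point of $S_k$, we have $\Phi=0$ if and only if $\nabla_{U_{k+1}}\Phi=0$.*

Here the gradient treats all entries of $U_{k+1}$ as free variables. The proof is the backpropagation argument of Gori & Tesi (1992) and Nguyen & Hein (2017). It does not need the singular value bounds of NH.

**Proof.** Put $\Delta_l=\partial\Phi/\partial G_l$, and let $\circ$ denote the entrywise product. By the chain rule,
$$\Delta_L=F_L-Y,\qquad \Delta_l=(\Delta_{l+1}U_{l+1}^T)\circ\sigma_l'(G_l)\quad(k<l<L),\qquad \nabla_{U_{k+1}}\Phi=F_k^T\Delta_{k+1}.$$
On $S_k$, the matrices $F_k^T$ and $U_{l+1}$ in these formulas have full column rank, and $\sigma_l'(G_l)$ has no zero entry. Hence $\nabla_{U_{k+1}}\Phi$ is the image of $F_L-Y$ under a composition of injective linear maps. $\square$

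For classification with $m$ classes, the targets have the form $Y=CZ$. Here $Z\in\mathbb R^{m\times m}$ is an invertible encoding of the classes, and row $i$ of $C\in\{0,1\}^{N\times m}$ is the unit vector indicating the class of $x_i$.

**Theorem 4.3 (Loss surface of CNNs).** *Let Assumptions 3.1 and 4.1 hold, let $Y=CZ$, and let layer $k+1$ be fully connected.*

1. *If $\sigma'_{k+1},\dots,\sigma'_{L-1}$ have no zeros, then $\Phi=0$ at each critical point in $S_k$, so each such point is a global minimum.*
2. *If $\sigma_1,\dots,\sigma_{k-1}$ are separating, then $S_k$ contains infinitely many points with $\Phi=0$.*

NH use the conditions in both parts without stating them, and neither can be removed. For part 2, the set $S_2$ is empty in the example of Proposition 3.5. For part 1, Appendix E gives a counterexample.

## 5. Conclusion

Linear independence at a wide convolutional layer follows from three steps. Generic filters distinguish the samples, scaling moves their responses far apart, and each bias then adds one to the rank. The last step uses that every neuron has its own bias, as in the model of NH. The argument does not cover networks whose biases are shared across patches.

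## A. Tools

The following standard fact is used only in Appendix D.

**Lemma A.1** (see Mityagin, 2015). *A real analytic function on $\mathbb R^n$ is either identically zero or nonzero almost everywhere.*

## B. Proof of Theorem 3.4

We need one lemma for the biases and one for the filters. The first uses two classical devices: subtracting shifted sigmoids to obtain a bump, as in Funahashi (1989), and the largest-coefficient argument for diagonal dominance.

**Lemma B.1.** *Let $\sigma$ satisfy Assumption 3.2. There is $R>0$ such that, whenever the entries of $z\in\mathbb R^N$ are pairwise at least $R$ apart, the vectors $\sigma(z+b\mathbf 1)$, $b\in\mathbb R$, span $\mathbb R^N$.*

**Proof.** Let $\varepsilon=0$ under (a) and $\varepsilon=\rho_2/2$ under (b). Then
$$g(t)=e^{-\varepsilon t}\big(\sigma(t+1)-\sigma(t)\big)\longrightarrow0\qquad(t\to\pm\infty).$$
Since $\sigma$ is non-constant and has a limit at $-\infty$, it is not periodic, so $g(s)\ne0$ for some $s$. Choose $R>0$ such that $|g(s+t)|\le|g(s)|/N$ for $|t|\ge R$.

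Suppose that $c\ne0$ is orthogonal to all the vectors $\sigma(z+b\mathbf 1)$, and put $a_i=c_ie^{\varepsilon z_i}$. For every $b$,
$$\sum_i a_i\,g(z_i+b)=e^{-\varepsilon b}\sum_ic_i\big(\sigma(z_i+b+1)-\sigma(z_i+b)\big)=0.$$
Take $j$ with $|a_j|$ largest and set $b=s-z_j$. Then
$$|a_jg(s)|\le\sum_{i\ne j}|a_i|\,|g(s+z_i-z_j)|\le\frac{N-1}{N}\,|a_jg(s)|,$$
which is impossible because $a_jg(s)\neq0$. $\square$

Say that a matrix has *disjoint rows* if no number occurs in two different rows.

**Lemma B.2.** *Let layer $l$ be convolutional, and suppose that $f_{l-1}^p(x_i)\ne f_{l-1}^q(x_j)$ for all $p,q$ and all $i\ne j$. Then there is $W$ such that $\mathcal M_l(W)$ has full rank and $V=F_{l-1}\mathcal M_l(W)$ has disjoint rows.*

**Proof.** The difference of two entries in different rows of $V$ has the form $\langle w^t,u\rangle-\langle w^{t'},v\rangle$ with $u\ne v$. This is a nonzero polynomial in $W$, since it equals $\|u-v\|^2$ when all filters are $u-v$. By Assumption 2.2, some maximal minor of $\mathcal M_l(W)$ is also a nonzero polynomial. Choose $W$ at which the product of these finitely many polynomials is nonzero. $\square$

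**Proof of Theorem 3.4.** We first give $F_1,\dots,F_{k-1}$ disjoint rows, in this order. Lemma B.2 is then available at each convolutional layer $l\le k$: for $l=1$ by Assumption 3.1, and for $l>1$ because $F_{l-1}$ has disjoint rows.

If layer $l<k$ is convolutional, take $W$ and $V$ from Lemma B.2, and take $\alpha,\beta$ from Definition 3.3 for the set of entries of $V$. With $W_l=\alpha W$ and $b_l=\beta\mathbf 1$, the matrix $U_l$ has full rank and $F_l=\sigma_l(\alpha V+\beta\mathbf 1\mathbf 1^T)$ has disjoint rows. If layer $l$ is max-pooling, then $l>1$ and each row of $F_l$ consists of entries from the same row of $F_{l-1}$. The rows therefore stay disjoint.

At layer $k$, take $W$ and $V=[v_1,\dots,v_{n_k}]$ from Lemma B.2, and take $R$ from Lemma B.1 for $\sigma_k$. Set $W_k=\alpha W$, with $\alpha>0$ so large that the entries of each $\alpha v_h$ are pairwise at least $R$ apart. Then $U_k$ has full rank, and column $h$ of $F_k$ is
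$$\sigma_k\big(\alpha v_h+(b_k)_h\mathbf 1\big).$$
For $h=1,\dots,N$ in turn, the preceding $h-1$ columns span a proper subspace of $\mathbb R^N$. By Lemma B.1, some value of $(b_k)_h$ puts column $h$ outside that subspace. Hence $\operatorname{rank}F_k=N$, whatever the remaining biases are. $\square$

## C. Proof of Proposition 3.5

**Part 1.** Let $Q=\{x_1,\dots,x_N\}$ be a set for which Definition 3.3 fails, so that $N\ge2$. Use it as the training set of a fully connected network with $L=3$, $d=n_1=1$, $n_2=N$ and sigmoid $\sigma_2$. For every $w$ and $b$, including $w=0$, two of the numbers $\sigma_1(wx_i+b)$ coincide. The corresponding rows of $F_2$ are equal.

**Part 2.** The extended Cantor function $\sigma$ is continuous, has limits $0$ and $1$, and is constant on every interval that misses the Cantor set. For integers $r$ and $n$, the open middle third of $[r3^n,(r+1)3^n]$ is such an interval. Indeed, its points are negative or have a digit $1$ in every ternary expansion.

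Let $Q=\{0,1,\dots,36\}$, $\alpha\ne0$ and $\beta\in\mathbb R$. The points of $\alpha Q+\beta$ have spacing $|\alpha|$, and their convex hull $I$ has length $36|\alpha|$. Choose an integer $n$ with $6|\alpha|<3^n\le18|\alpha|$. Then $I$ contains an interval $[r3^n,(r+1)3^n]$. Its open middle third is longer than $2|\alpha|$, so it contains two points of $\alpha Q+\beta$. The function $\sigma$ takes the same value at both. $\square$

## D. Proof of Theorem 3.6

Non-constant analytic functions are separating, so Theorem 3.4 applies. It shows that $\det(F_kF_k^T)$, which is an analytic function of the parameters, is not identically zero. By Lemma A.1, it is nonzero almost everywhere. $\square$

Lemma A.1 also applies to a maximal minor of each $\mathcal M_l(W_l)$, chosen to be a nonzero polynomial by Assumption 2.2. This proves the claim in Section 4 that the complement of $S_k$ has measure zero.

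## E. Proof of Theorem 4.3

**Part 1.** Layer $k+1$ is fully connected, so $\nabla_{U_{k+1}}\Phi=\nabla_{W_{k+1}}\Phi=0$ at a critical point. Apply Theorem 4.2.

**Part 2.** By Theorem 3.4, fix the first $k$ layers so that $\operatorname{rank}F_k=N$. For any $G\in\mathbb R^{N\times n_{k+1}}$ and any of the infinitely many choices of $b_{k+1}$, we can solve
$$F_kW_{k+1}+\mathbf 1b_{k+1}^T=G$$
for $W_{k+1}$. It therefore suffices to find one $G$, together with upper layers having full rank $U_{k+2},\dots,U_L$, such that $G_{k+1}=G$ gives $F_L=Y$. If $k=L-1$, take $G=Y$.

Otherwise, following NH, we send each class to a single point. The range of $\sigma_{k+1}$ contains an open interval, and $n_{k+1}\ge m$. Hence there is $E\in\mathbb R^{m\times n_{k+1}}$ of rank $m$ whose entries are distinct and lie in this range.

Regard the rows of $E$ as $m$ inputs to layer $k+2$. They satisfy Assumption 3.1, the remaining activation functions are strictly monotone and satisfy Assumption 3.2, and $n_{L-1}\ge m$. By Theorem 3.4, layers $k+2,\dots,L-1$ can be given full rank weight matrices so that they map $E$ to a matrix $A$ of rank $m$. If $k=L-2$, there are no such layers and we put $A=E$.

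Set $b_L=0$ and solve $AW_L=Z$. Since $Z$ is invertible, $W_L$ has full rank $m$. Finally, let $G=\sigma_{k+1}^{-1}(CE)$. The network acts on each row separately, so
$$F_{k+1}=CE,\qquad F_{L-1}=CA,\qquad F_L=CAW_L=CZ=Y.\qquad\square$$

**The condition in part 1 is needed.** Take a fully connected network with $k=1$, $L=3$ and $N=n_1=n_2=m=2$, with two distinct inputs and $Y=I_2$. Let $\sigma_1$ be the sigmoid and let $\sigma_2(t)=\sigma_1(t^3)$. Assumption 4.1 holds, but $\sigma_2'(0)=0$.

Choose the first layer so that $\operatorname{rank}F_1=2$, and set $W_2=0$, $W_3=I_2$ and $b_2=b_3=0$. This point lies in $S_1$, and every entry of $F_2$ and $F_3$ equals $\frac12$. The columns of $F_3-Y$ sum to zero, so the gradients with respect to $W_3$ and $b_3$ vanish. All other gradients vanish because $\sigma_2'(0)=0$. The point is therefore critical, with $\Phi=\frac12$, while the minimum of $\Phi$ is $0$ by part 2.
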